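\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tod}{\underset{\mathcal{D}}{\rightarrow}}
\begin{document}

\title{Gaussian efficiency bounds for Poisson point process boundaries with a nuisance component}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a Poisson point process of known intensity below a boundary $a(x,z)+b(z)$. The variable $z$ is uniform on a $d$-dimensional cube, $a$ has mean zero in $x$, and $b$ is a nuisance function in a H\"older ball of any order $\beta>0$. The model is nonregular, yet we show that optimal inference on $a$ is Gaussian in two cases. When $a$ is linear in finitely many bounded covariates, whose covariance is continuous in $z$, a least favourable mixture over $b$ is locally asymptotically normal at the speed $n^{-(\beta+d/2)/(\beta+d)}$. This gives a convolution theorem and the exact asymptotic minimax risk. A single estimate attains this risk for every H\"older ball and provides honest confidence ellipsoids. When $a$ is a function of $x$ in a periodic Sobolev ellipsoid of order $s>\beta/d+1/2$, Pinsker's formula holds. The Fisher information is replaced by a positive finite constant, defined by a variational problem which we do not solve in closed form.
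\end{abstract}

\section{Introduction}

A basic problem of set estimation is to recover a function $f$ from random points scattered below its graph. In production analysis, $f$ is the largest output that given inputs allow. Often only a part of this frontier is of interest, for instance the effect of some contextual variables, and the rest is an unknown function of the inputs (\textsc{Johnson} \& \textsc{Kuosmanen}~(2012)).

The estimation of $f$ goes back to \textsc{Geffroy}~(1964), who used the highest point above each cell of a partition. Minimax speeds can be found in \textsc{Korostelev} \& \textsc{Tsybakov}~(1993) and \textsc{Jirak} \textit{et al}~(2014). Limit distributions and efficiency have been studied along two lines. Below, $n$ denotes the intensity of the points.

\begin{enumerate}
\item[(a)] For parametric boundaries, the speed is $1/n$ and the limit experiments are of Poisson type; see \textsc{Ibragimov} \& \textsc{Has'minskii}~(1981), \textsc{Hirano} \& \textsc{Porter}~(2003) and \textsc{Chernozhukov} \& \textsc{Hong}~(2004). In the nonparametric case, \textsc{Meister} \& \textsc{Reiss}~(2013) show that a Poisson boundary model takes over the role that Gaussian white noise plays in regular problems.

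\item[(b)] Gaussian limits appear when many extreme values are averaged (\textsc{Girard} \& \textsc{Jacob}~(2003)). On an arbitrary probability space, \textsc{Girard} \& \textsc{Menneteau}~(2005) smooth $k$ bias corrected maxima with a kernel $K$. They obtain a central limit theorem with variance $k\|K\|_2^2/n^2$, and leave open the choice of $k$ from the data. For linear functionals of a univariate boundary of smoothness $\beta\leq1$, \textsc{Reiss} \& \textsc{Selk}~(2017) find the best unbiased estimate. They show that its speed $n^{-(\beta+1/2)/(\beta+1)}$ is minimax, and give an adaptive estimate which loses a logarithm. \textsc{Last} \& \textsc{Molchanov}~(2022) extend the unbiased estimate to general hulls.
\end{enumerate}

\noindent In (b), normality is a property of particular estimates. Here we show that it becomes a property of the model when the boundary has an additive nonparametric nuisance $b$. The variance found by Girard and Menneteau is that of a kernel estimate in a white noise of level $k^{1/2}/n$. We prove that, for a nuisance in a H\"older ball of order $\beta$ and radius $L$ on $[0,1]^d$, the efficiency bounds are those of a white noise of level $\sigma_n$, where
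\begin{equation}
\sigma_n^2=\frac{k_n}{J\,n^2},\qquad k_n=(Ln)^{d/(\beta+d)}. \label{sigma}
\end{equation}
The constant $J$ is the least possible mean value of the posterior hazard rate of $b(z)$. It measures how sharply the nuisance can be located.

For partially linear boundaries, we obtain i) local asymptotic normality of a least favourable mixture, ii) a convolution theorem and the exact minimax risk among all estimates, and iii) an efficient estimate and honest confidence sets which adapt to $(\beta,L)$ with no loss, even in the constant. For additive boundaries whose component of interest is smooth enough, we obtain iv) pointwise central limit theorems and v) the analogue of the theorem of \textsc{Pinsker}~(1980). In regular regression, the smoothness of the nuisance does not enter such bounds (\textsc{Robinson}~(1988), \textsc{Horowitz} \textit{et al}~(2006)). Here it sets the noise level.

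Several of our tools are classical. Describing a least Fisher information through a minimax problem is due to \textsc{Huber}~(1964), and mixing over many nuisance parameters appears in \textsc{Bickel} \& \textsc{Klaassen}~(1986). Our selection criterion is a version of those of \textsc{Cox}~(1985) and \textsc{Hyv\"arinen}~(2005). Centering the covariates to protect an estimating equation is the idea of \textsc{Robins} \textit{et al}~(1992), and one-step updates on split samples are used as in \textsc{Bickel}~(1982).

\section{The model and the estimate}

Let $(E,\mathcal{E},\nu)$ be a probability space, $Q_R=[0,R]^d$ and $Q=Q_1$. We observe a Poisson point process $\{(X_i,Z_i,Y_i)\}$ on $E\times Q\times\R$ with intensity measure
\begin{equation}
n\,\ind\{y\leq f(x,z)\}\,\nu(dx)\,dz\,dy,\qquad f(x,z)=a(x,z)+b(z), \label{model}
\end{equation}
where $n$ and $\nu$ are known. Scalar products $\langle\cdot,\cdot\rangle$ and norms $\|\cdot\|_r$ refer to $\nu(dx)dz$. A function $g$ on $E\times Q$ is called \emph{centered} if it is bounded, measurable, and $\int g(x,z)\nu(dx)=0$ for all $z$. We assume that $a$ is centered.

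For $\beta>0$ and $m=\lceil\beta\rceil-1$, let $\B(\beta,L)$ be the set of $b\in C^m(Q)$ such that
\[
|D^mb(z)-D^mb(z')|\leq L|z-z'|^{\beta-m},\qquad z,z'\in Q.
\]
The norms on $\R^d$ and on tensors are arbitrary but fixed. The same ball on $Q_R$, with $L=1$, is denoted by $\B_R$ and carries the uniform distance.

Estimates may be randomized. In particular, we can split the process into independent subsamples by thinning. If $f\geq0$ and only the points with $y\geq0$ are recorded, the others can be simulated, so that our estimates remain available. The lower bounds are stated for (\ref{model}).

A \emph{weighting function} on $Q_R$ is a measurable function $\psi(z,y,\eta)$ of a point $(z,y)$ and of a configuration $\eta$ in $Q_R\times\R$. It is required to be continuously differentiable in $y$ and, for some $K<\infty$, to satisfy
\begin{equation}
|\psi|\leq K,\qquad|\partial_y\psi|\leq K,\qquad\psi=0\ \text{ for }|y|>K. \label{bounds}
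\end{equation}
A \emph{rule} is a quadruple $(R,m,\tau,\psi)$, where $R\geq1$ and $m\geq0$ are integers, $\tau\in(0,1)$ is rational and $\psi$ is a weighting function on $Q_R$. It is applied to a subsample of intensity $n_1\leq n$, with a centered pilot estimate $\tilde a$ and a real \emph{scale} $k\geq R^d$, as follows. Set
\[
h=k^{-1/d},\qquad\eps=\frac{k}{(1-\tau)n_1}.
\]
\begin{enumerate}
\item Map each point to $\big(Z_i/h,\,(Y_i-\tilde a(X_i,Z_i))/\eps\big)$. Cut $\lfloor1/(Rh)\rfloor^d$ cells of side $R$ out of $Q_{1/h}$, and identify each of them with $Q_R$.

\item In each cell, set aside every point independently with probability $\tau$. Among the polynomials of degree at most $m$ lying above these points, let $\hat P$ have the smallest integral over the cell, ties being broken lexicographically (compare \textsc{Hall} \textit{et al}~(1998)).

\item Subtract $\hat P$ from the ordinates of the other points of the cell, and call $\eta$ the resulting configuration. For $\xi_i\in\eta$, put $\psi_i=\psi(\xi_i,\eta\setminus\xi_i)$ and $\psi_i'=\partial_y\psi(\xi_i,\eta\setminus\xi_i)$. All remaining points receive $\psi_i=\psi_i'=0$.
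\end{enumerate}
Only points close to the top of their cell have a nonzero weight. For bounded $g$, define
\[
U(g)=\sum_ig(X_i,Z_i)\psi_i,\quad W(g)=\sum_ig(X_i,Z_i)\psi_i',\quad V(g)=\sum_ig(X_i,Z_i)\psi_i^2.
\]
In the partially linear model $a=\theta^\top\varphi$, with pilot $\tilde a=\tilde\theta^\top\varphi$, we write $U=U(\varphi)$, $W=W(\varphi\varphi^\top)$ and $V=V(\varphi\varphi^\top)$. The estimates of $\theta$ and of the covariance of the error are
\begin{equation}
\hat\theta=\tilde\theta+\eps W^{-1}U,\qquad\hat\Sigma=\eps^2W^{-1}VW^{-1}. \label{est}
\end{equation}
They are defined arbitrarily if $W$ or $V$ is singular. When the pilot is exact, $U$ has mean zero whatever $b$, the rule and the scale. This is why the last two can be chosen from the data at no cost. The results are stated in Section~\ref{secmain} and proved in Section~\ref{secproofs}. Additive boundaries are treated in Section~\ref{secappl}.

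\section{Main results}\label{secmain}

We first define $J$. For $b\in\B_R$, let $\eta$ be a Poisson process of unit intensity on $\{(z,y):z\in Q_R,\ y\leq b(z)\}$, and let $P_b$ be its distribution. The gain of a weighting function is
\[
G(\psi,b)=\E\int_{Q_R}\Big(2\psi(z,b(z),\eta)-\int_{-\infty}^{b(z)}\psi^2(z,y,\eta)\,dy\Big)dz.
\]
For a prior distribution $\pi$ on $\B_R$, set
\[
I(\pi)=\sup_\psi\int G(\psi,b)\,\pi(db),\qquad J_R=\inf_\pi I(\pi).
\]
When $I(\pi)$ is finite, Lemma~\ref{hazard} below shows that the posterior distribution of $b(z)$ has a hazard rate $\lambda(z,\cdot,\eta)$, and that $I(\pi)=\int\E\lambda(z,b(z),\eta)\,dz$.

\begin{theorem}\label{thJ}
For all $\beta>0$ and $d\geq1$, the limit $J=\lim_{R\rightarrow\infty}R^{-d}J_R$ exists and equals $\sup_RR^{-d}J_R$. Moreover, $0<J<\infty$.
\end{theorem}

\noindent From now on, $k_n$ and $\sigma_n$ are given by (\ref{sigma}). We suppose that $a=\theta^\top\varphi$, with $\theta\in\Theta\subset\R^p$, and introduce the following assumptions:\medskip

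\noindent(H.1) The function $\varphi:E\times Q\rightarrow\R^p$ is known and its components are centered.\smallskip

\noindent(H.2) The matrix $\Gamma(z)=\int\varphi\varphi^\top(x,z)\,\nu(dx)$ is continuous in $z$, and $\Gamma=\int_Q\Gamma(z)dz$ is positive definite.\smallskip

\noindent(H.3) $\Theta$ is compact and has a nonempty interior.\medskip

\noindent Since $E$ is arbitrary, the covariate $\varphi(X,Z)$ need not be independent of $Z$. Assumption (H.1) means that its conditional mean has been moved into the nuisance, and that the H\"older condition bears on the resulting function $b$.

Below, $\Xi$ is a standard Gaussian vector independent of everything else. A \emph{loss} is a bounded continuous function $\ell:\R^p\rightarrow\R^+$ with convex and symmetric sublevel sets. Our first statistical result is an adaptive central limit theorem.

\begin{theorem}\label{thCLT}
Assume (H.1)--(H.3). There exist estimates $(\hat\theta_n,\hat\Sigma_n)$ of the form (\ref{est}), which depend neither on $\beta$ nor on $L$, with the following properties. For all $\beta>0$ and $L>0$, uniformly in $\theta\in\Theta$ and $b\in\B(\beta,L)$,\smallskip

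\noindent i) $\hat\Sigma_n^{-1/2}(\hat\theta_n-\theta)\tod N(0,I_p)$;\smallskip

\noindent ii) $\PP(\hat\Sigma_n\leq t\,\sigma_n^2\Gamma^{-1})\rightarrow1$ for all $t>1$;\smallskip

\noindent iii) $\E\,\ell\big((\hat\theta_n-\theta)/\sigma_n\big)\leq\E\,\ell(\Gamma^{-1/2}\Xi)+o(1)$ for every loss $\ell$;\smallskip

\noindent iv) $\theta_n^*=\hat\theta_n+(\sigma_n^2\Gamma^{-1}-\hat\Sigma_n)_+^{1/2}\,\Xi$ satisfies $(\theta_n^*-\theta)/\sigma_n\tod N(0,\Gamma^{-1})$.
\end{theorem}

\noindent This leads to the confidence ellipsoid
\[
\big\{\theta:(\hat\theta_n-\theta)^\top\hat\Sigma_n^{-1}(\hat\theta_n-\theta)\leq\chi^2_{p,1-\alpha}\big\}.
\]
Its coverage tends to $1-\alpha$ uniformly on every H\"older ball, however rough, and its size adapts to every ball. The next two results show that $\sigma_n^2\Gamma^{-1}$ cannot be improved.

\begin{theorem}\label{thLAN}
Assume (H.1)--(H.3) and fix $\beta,L>0$. There exist priors $\pi_n$ on $\B(\beta,L)$ such that the distributions $\bar P_{n,\theta}$ of the observation, when $b$ is drawn from $\pi_n$, are locally asymptotically normal. That is, for $\theta_0$ interior to $\Theta$ and all $t\in\R^p$, under $\bar P_{n,\theta_0}$,
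\[
\log\frac{d\bar P_{n,\theta_0+\sigma_nt}}{d\bar P_{n,\theta_0}}=t^\top\Delta_n-\frac12t^\top\Gamma t+o_P(1),\qquad\Delta_n\tod N(0,\Gamma).
\]
\end{theorem}

\begin{corollary}\label{coro}
Under the same assumptions:\smallskip

\noindent i) For every loss $\ell$, the infimum being taken over all estimates,
\[
\lim_{n\rightarrow\infty}\ \inf_{T_n}\ \sup_{\theta\in\Theta,\ b\in\B(\beta,L)}\E\,\ell\big((T_n-\theta)/\sigma_n\big)=\E\,\ell(\Gamma^{-1/2}\Xi).
\]
ii) Suppose that, for every $t$ and under $\theta=\theta_0+\sigma_nt$, the distribution of $(T_n-\theta)/\sigma_n$ converges, uniformly in $b\in\B(\beta,L)$, to a limit which is free of $t$ and $b$. Then this limit is the convolution of $N(0,\Gamma^{-1})$ with a probability measure.
\end{corollary}

\noindent In particular, no estimate has a pivotal limit of Weibull type at the optimal speed.\medskip

\noindent\textbf{Remarks.} 1) Suppose that $b$ is constant on a cell of unit volume, with highest point $Y^*$. The gain of $\psi=\ind\{y\geq Y^*\}$ is then $2-\E(b-Y^*)=1$, and $\psi_i$ selects the maximum of the cell. Setting $J=1$ in (\ref{sigma}) gives back the variance of \textsc{Girard} \& \textsc{Menneteau}~(2005).

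2) Adding a known function to $b$ does not change the problem. With $\beta=1$ and the $\ell^1$ norm, the results thus cover increasing frontiers with partial derivatives at most $2L$. With $\beta=2$ and Euclidean norms, they cover concave frontiers with Hessian at least $-2LI_d$.

3) The lower bounds are local in $\theta$ but global in $b$. The efficient weighting functions come from a minimax theorem, and we have no closed form for them or for $J$.

\section{Proofs of the main results}\label{secproofs}

The proofs exploit both sides of the game which defines $J_R$. On cells of fixed size, a nearly optimal weighting function gives a sum of independent terms, hence a central limit theorem. On the whole cube, a nearly optimal prior gives a mixture with small Fisher information (Proposition~\ref{score}). By Theorem~\ref{thJ} the two bounds agree, and the general result of the Appendix turns this agreement into local asymptotic normality.

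We write $c$ and $C$ for positive constants which may change from line to line. We often use the Mecke formula: for a Poisson process $\eta$ with intensity measure $\mu$,
\[
\E\sum_{\xi\in\eta}F(\xi,\eta\setminus\xi)=\int\E F(\xi,\eta)\,\mu(d\xi),
\]
and similarly for sums over distinct pairs (\textsc{Last} \& \textsc{Penrose}~(2017), Chapter~4).

\begin{lemma}\label{poly}
Let $\hat P$ be computed from a Poisson process with intensity $\kappa\ind\{y\leq F(x,z)\}$ on $E\times Q_R\times\R$. Suppose that $\|F-P_0\|_\infty\leq B$ for a polynomial $P_0(z)$ of degree at most $m$. Then $\hat P$ exists almost surely, and there are $c_1,c_2>0$, depending only on $(d,R,m,B)$, such that
\[
\PP(\|\hat P-P_0\|_\infty>t)\leq c_1e^{-c_2\kappa t},\qquad t\geq c_1.
\]
\end{lemma}

\begin{proof}
By compactness, there is $c>0$ such that every polynomial of degree at most $m$, with uniform norm $1$ and mean at most $c$, has minimum at most $-2c$. These polynomials are uniformly Lipschitzian. Hence each of them is at most $-c$ on some cube of a fixed finite partition of $Q_R$.

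The polynomial $P_0+B$ lies above all points. Let $P$ also lie above all points, with $\int P\leq\int(P_0+B)$ and $\|P-P_0\|_\infty>t\geq2B/c$. Then $P\leq P_0-ct$ on one of the cubes. Over this cube, the region $P_0-ct<y\leq P_0-ct/2$ is below $F$ and contains no point. The probability that one of these regions is empty is at most $c_1e^{-c_2\kappa t}$. Thus the competitors $P$ almost surely form a compact set, and the bound follows.
\end{proof}

\noindent Lemma~\ref{poly} provides a crude starting estimate. Applied on $Q$ to a fixed fraction of the sample, it gives a function $f_0=\hat P-C$ of $z$ with $0\leq f-f_0\leq2C$, except with exponentially small probability. On a second subsample, of intensity $n_1\asymp n$, set
\begin{equation}
\check a(g)=n_1^{-1}\sum_ig(X_i,Z_i)\ind\{Y_i>f_0(Z_i)\}. \label{crude}
\end{equation}
Given such an $f_0$, the mean of $\check a(g)$ is $\langle g,f-f_0\rangle=\langle g,a\rangle$ for centered $g$. By Bernstein's inequality, the $L^r$ norm of the error is at most $C_r(n^{-1/2}\|g\|_2+n^{-1}\|g\|_\infty)$.

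\begin{lemma}\label{hazard}
Let $b$ have distribution $\pi$ on $\B_\rho$, with $I(\pi)<\infty$, and let $\eta$ have conditional distribution $P_b$. There is a function $\lambda(z,y,\eta)\geq0$ such that, for all bounded or nonnegative measurable $\psi$,
\begin{equation}
\E\int_{Q_\rho}\psi(z,b(z),\eta)\,dz=\E\int_{Q_\rho}\int_{-\infty}^{b(z)}(\psi\lambda)(z,y,\eta)\,dy\,dz. \label{repr}
\end{equation}
The function $\iota(z)=\E\int_{-\infty}^{b(z)}\lambda^2(z,y,\eta)dy$ has integral $I(\pi)$. Its integral over any translate of $Q_R$ contained in $Q_\rho$ is at least $J_R$.
\end{lemma}

\begin{proof}
Write the two sides of (\ref{repr}) as $\int\psi\,d\mu_0$ and $\int\psi\lambda\,d\mu_1$. Then
\[
I(\pi)=\sup_\psi\Big(2\int\psi\,d\mu_0-\int\psi^2d\mu_1\Big).
\]
The weighting functions form a vector space, so $(\int\psi\,d\mu_0)^2\leq I(\pi)\int\psi^2d\mu_1$. This space contains the products $H(y)\ind_A(z,\eta)$ with $H$ smooth and compactly supported. It is therefore dense in $L^2(\mu_1)$, and it determines the signed measures which are finite on the sets $\{|y|\leq K\}$. The Riesz theorem gives $\mu_0=\lambda\mu_1$ and $I(\pi)=\int\lambda^2d\mu_1$.

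Now let $\psi$ be a weighting function on a subcube, depending only on the points of $\eta$ above it. Its mean gain is the integral of $2\psi\lambda-\psi^2\leq\lambda^2$ against $\mu_1$, with $z$ restricted to the subcube. Up to a translation, the restriction of $b$ belongs to $\B_R$. Taking the supremum over $\psi$ gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thJ}]
Lemma~\ref{hazard} yields $J_\rho\geq\lfloor\rho/R\rfloor^dJ_R$. Hence the limit exists in $[0,\infty]$ and equals the supremum.

By Taylor's formula and Lemma~\ref{poly}, there is $B$ such that, for all $b\in\B_1$, the polynomial $\hat P$ computed from $\eta$ satisfies $\|b-\hat P\|_\infty\leq B$ with probability at least $1/2$. Take $\psi=\ind\{|y-\hat P(z)|\leq B\}$ in (\ref{repr}). The Cauchy--Schwarz inequality gives $1/4\leq2B\,I(\pi)$, so that $J\geq J_1>0$.

For the upper bound, let $\chi\geq0$ be smooth and compactly supported, with $\chi\geq\chi_0>0$ on $Q$. Consider the prior
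\[
b(z)=\sum_{j\in\mathbb{Z}^d}\zeta_j\chi(z-j),
\]
where the $\zeta_j$ are independent with density $2(1-t)$ on $[0,1]$. After multiplying $\chi$ by a small constant, we have $b\in\B_R$ for every $R$. Fix $z\in j+Q$. Given $\eta$ and $(\zeta_i)_{i\neq j}$, the density of $\zeta_j$ is proportional to $(1-t)e^{-\kappa t}$ on some interval $[t_0,1]$, where $0\leq\kappa\leq\kappa_0=\int\chi$. Its hazard rate is at most $2e^{\kappa_0}/(1-t)$. Let $\Lambda$ and $\bar F$ be the conditional hazard rate and survival function of $b(z)$. The contribution of $z$ to the mean gain of any $\psi$ is
\[
\E\int(2\psi\Lambda-\psi^2)\bar F\,dy\leq\E\int\Lambda^2\bar F\,dy=\E\Lambda(b(z))\leq\E\frac{2e^{\kappa_0}}{\chi_0(1-\zeta_j)}=\frac{4e^{\kappa_0}}{\chi_0}.
\]
Thus $J\leq4e^{\kappa_0}/\chi_0$.
\end{proof}

\noindent Fix $\beta$ and a rule with $m=\lceil\beta\rceil-1$. Let $b\in\B_R$, and let $\hat P$ be computed from a process of intensity $\tau/(1-\tau)$ below a boundary within distance $1$ of $b$. By Lemma~\ref{poly}, $\E\|b-\hat P\|_\infty$ is bounded by a constant $B(\beta,R,\tau)$. Let $\mathcal{P}$ be the set of priors on $\B_R$ with $\int\|b\|_\infty\pi(db)\leq B(\beta,R,\tau)$. The \emph{value} of the rule for $\beta$ is
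\[
(1-\tau)^2R^{-d}\inf_{\pi\in\mathcal{P}}\int G(\psi,b)\,\pi(db).
\]

\begin{lemma}\label{rules}
There is a sequence of rules which contains, for every $\beta>0$ and every $J'<J$, a rule whose value for $\beta$ exceeds $J'$.
\end{lemma}

\begin{proof}
Choose $R$ and $\tau$ with $(1-\tau)^2R^{-d}J_R>J'$. Closed bounded subsets of $\B_R$ are compact, so $\mathcal{P}$ is tight, convex and weakly compact. The total variation distance between $P_b$ and $P_{b'}$ is at most $\int|b-b'|$. Hence $G(\psi,\cdot)$ is bounded and Lipschitzian on the space of continuous functions on $Q_R$, with constants depending only on $R$ and on the bound $K$ in (\ref{bounds}).

The mean gain is thus affine and continuous in $\pi$, and concave in $\psi$. For such a function on a compact convex set of priors, the minimax theorem of \textsc{Fan}~(1953) gives
\[
\sup_\psi\min_{\pi\in\mathcal{P}}\int G(\psi,b)\,\pi(db)=\min_{\pi\in\mathcal{P}}I(\pi)\geq J_R.
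\]

It remains to reduce to countably many $\psi$. For integers $R$ and $K$, the functions $G(\psi,\cdot)$ are uniformly bounded and equicontinuous on a separable space. Each of them is therefore the limit, uniformly on compact sets, of a sequence taken in a fixed countable subfamily. The mean gains then converge uniformly on every tight set of priors. We enumerate all the rules built on these subfamilies.
\end{proof}

\noindent The next lemma collects the moments of $U$, $W$ and $V$. Its first three items require no smoothness of $b$.

\begin{lemma}\label{mom}
Apply a rule with a deterministic pilot $\tilde a$. Set $u=(a-\tilde a)/\eps$ and suppose that $\delta=\|u\|_\infty\leq1$. There are functions $w,v$ on $Q$ and $\varrho$ on $E\times Q$ with
\[
|w|\leq C,\qquad c|w|^3\leq v\leq C,\qquad|\varrho|\leq C\delta|u|,
\]
such that the following holds. All constants depend only on the rule, and on $r$ in iii).\smallskip

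\noindent i) For centered $g$, $\E U(g)=k\langle g,wu+\varrho\rangle$ and $\mathbb{V}U(g)=k\langle g^2,v\rangle+O(k\delta\|g\|_2^2)$.\smallskip

\noindent ii) For bounded $g$, $\E W(g)-k\langle g,w\rangle$ and $\E V(g)-k\langle g,v\rangle$ are $O(k\delta\|g\|_1)$.\smallskip

\noindent iii) Each of $U(g)$, $W(g)$, $V(g)$ is a sum of independent terms, one per cell, whose absolute moments of order $r\geq2$ add up to at most $Ck\|g\|_2^2\|g\|_\infty^{r-2}$.\smallskip

\noindent iv) If $b\in\B(\beta,L)$ and $k\geq k_n$, the mean of $(1-\tau)^2(2w-v)$ over each cell is at least the value of the rule for $\beta$.
\end{lemma}

\begin{proof}
We work in one cell, in the rescaled variables, and condition on $\hat P$. The points which were not set aside have intensity $\ind\{y\leq b_1(z)+u(x,z)\}$, where $b_1=b(h\,\cdot)/\eps-\hat P$. The distribution of $\eta$ is within $R^d\delta$ of $P_{b_1}$ in total variation. With $\eta_1$ distributed according to $P_{b_1}$, and averaging also over $\hat P$, define
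\[
w(z)=\E\psi(z,b_1(z),\eta_1),\qquad v(z)=\E\int_{-\infty}^{b_1(z)}\psi^2(z,y,\eta_1)\,dy.
\]
Outside the cells, $w$, $v$ and $\varrho$ are zero. By (\ref{bounds}), the inner integral is at least $|\psi(z,b_1(z),\eta_1)|^3/(3K)$, so that $v\geq c|w|^3$. Summing over the cells and returning to the original variable $z$ produces the factor $k$ in the statement.

i) By the Mecke formula, and since $g$ is centered, the mean contribution of the cell is
\[
\int\!\!\int g\;\E\Big(\int_{b_1}^{b_1+u}\psi(z,y,\eta)\,dy\Big)\,d\nu\,dz=\int\!\!\int g\,u\,(w+O(\delta))\,d\nu\,dz,
\]
where the remainder does not depend on $g$. In the second moment, the diagonal terms give $\int\!\!\int g^2(v+O(\delta))$. For the other terms, the Mecke formula for pairs gives the integral of a bounded function against two copies of the signed measure
\[
\Big(\int g\,\big(\ind\{y\leq b_1+u\}-\ind\{y\leq b_1\}\big)\,d\nu\Big)\,dy\,dz.
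\]
Its total variation is at most $\int\!\!\int|gu|$. These terms, as well as the squared mean, are therefore $O(\delta^2\int\!\!\int g^2)$.

ii) This follows from the Mecke formula and $\int_{-\infty}^t\partial_y\psi\,dy=\psi(z,t,\eta)$.

iii) Only the points with $|y|\leq K$ contribute. Given $\hat P$, their number $N$ is Poisson with mean at most $2KR^d$. The $r$th absolute power of a contribution is at most $C\|g\|_\infty^{r-2}N^{r-1}\sum g^2$, the sum running over these points. Apply the Mecke formula once more.

iv) The H\"older constant of $b_1$ is at most $Lh^\beta/\eps\leq Lnk^{-1-\beta/d}\leq1$. Hence the distribution of $b_1$ belongs to $\mathcal{P}$, and the integral of $2w-v$ over the cell is $\E G(\psi,b_1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thCLT}]
Fix an integer $q\geq2$ and keep the first $q$ rules of Lemma~\ref{rules}. Let $\mathcal{G}_q$ be the set of triples $(\beta,L,J')$ such that $\beta,L\in[1/q,q]$, $J'\geq4/q$, and one of these rules has value at least $J'$ for $\beta$. In Steps 1--3, all bounds are uniform over $\mathcal{G}_q$, $\theta\in\Theta$ and $b\in\B(\beta,L)$.\smallskip

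\noindent\emph{Step 1: one update.} Apply a rule to a fixed fraction of the sample, at a scale $k\in[n^c,n]$, with a deterministic pilot such that
\begin{equation}
\delta\leq Ck^{-1/3}\log n. \label{pilot}
\end{equation}
Set $\bar W=\int w(z)\Gamma(z)dz$ and $\bar V=\int v(z)\Gamma(z)dz$. Let $\gamma$ be the smallest eigenvalue of
\[
(1-\tau)^2\,\Gamma^{-1/2}(2\bar W-\bar V)\Gamma^{-1/2},
\]
and define $\hat\gamma$ in the same way from $W/k$ and $V/k$. By Lemma~\ref{mom} ii) and iii),
\begin{equation}
\E\big(|W/k-\bar W|+|V/k-\bar V|+|\hat\gamma-\gamma|\big)\leq C(\delta+k^{-1/2}). \label{conc}
\end{equation}
The cells shrink and fill $Q$, and $\Gamma(\cdot)$ is uniformly continuous. So Lemma~\ref{mom} iv) gives, for large $n$,
\begin{equation}
\gamma\geq J'-1/q\quad\text{if the rule has value at least $J'$ and $k\geq k_n$.} \label{good}
\end{equation}
If $\hat\gamma>0$, then $A=2W-V$ is positive definite and $WA^{-1}W-V=(W-A)A^{-1}(W-A)\geq0$. Hence
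\begin{equation}
\hat\Sigma\leq\eps^2A^{-1}\leq\frac{k}{\hat\gamma\,n_1^2}\,\Gamma^{-1}. \label{sand}
\end{equation}

Suppose now that $\gamma\geq1/q$. Then $\bar W\geq cI_p$. Also $\bar V\geq cI_p$, because $e^\top\bar Ve\geq c(e^\top\bar We)^3$ for unit vectors $e$, by H\"older's inequality. With $t=(\theta-\tilde\theta)/\eps=O(\delta)$, we have $\hat\theta-\theta=\eps W^{-1}(U-Wt)$. Lemma~\ref{mom} i), (\ref{pilot}) and (\ref{conc}) yield
\[
U-Wt=U-\E U+O_P(k\delta^2+k^{1/2}\delta)=U-\E U+o_P(k^{1/2}).
\]
The covariance of $U$ is $k(\bar V+o(1))$, and Lemma~\ref{mom} iii) with $r=3$ gives Lyapunov's condition. With the deterministic matrix $\Sigma=\eps^2k^{-1}\bar W^{-1}\bar V\bar W^{-1}$, we get
\begin{equation}
\Sigma^{-1/2}(\hat\theta-\theta)\tod N(0,I_p),\qquad\Sigma^{-1}\hat\Sigma\overset{\PP}{\rightarrow}I_p. \label{oneclt}
\end{equation}
The eigenvalues of $\Sigma$ are of order $k/n^2$.\smallskip

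\noindent\emph{Step 2: the pilot.} Let $k^{(j)}=n^{(3/4)^j}$, and choose $j_q$ with $(3/4)^{j_q}<d/(q+d)$. Split a fraction $1/q$ of the sample into $j_q+2$ equal parts. The first two give $\tilde\theta_0=\Gamma^{-1}\check a(\varphi)$ by (\ref{crude}), using polynomials of degree $q$. Its error is $O_P(n^{-1/2})$.

At stage $j=1,\dots,j_q$, apply the $q$ rules to a new part, with scale $k^{(j)}$ and pilot $\tilde\theta_{j-1}$. If some rule gives $\hat\gamma\geq2/q$, let $\tilde\theta_j$ be the update produced by the first such rule. Otherwise stop. Let $j^*$ be the last index for which $\tilde\theta_j$ is defined. We claim that, with probability tending to one,
\begin{equation}
|\tilde\theta_{j^*}-\theta|\leq(k^{(j^*)})^{1/2}\,n^{-1}\log n\qquad\text{and}\qquad k^{(j^*+1)}\leq k_n. \label{cert}
\end{equation}
Indeed, the first bound at index $j-1$ implies (\ref{pilot}) at all scales $k\geq k^{(j)}$. By (\ref{conc}), with probability tending to one only rules with $\gamma\geq1/q$ are accepted at stage $j$. For them, (\ref{oneclt}) gives the first bound at index $j$. By (\ref{good}), the probability of stopping at a stage with $k^{(j)}\geq k_n$ tends to zero. Finally, $k^{(j_q+1)}\leq k_n$ for large $n$.\smallskip

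\noindent\emph{Step 3: choice of the rule and of the scale.} The rest of the sample has intensity $n_1=(1-1/q)n$. Apply the $q$ rules to it, with pilot $\tilde\theta_{j^*}$, at all scales $k=k^{(j^*+1)}(1+1/q)^i\leq n$, $i\geq0$. This gives $O(\log n)$ candidates, and all of them satisfy (\ref{pilot}) on the event (\ref{cert}).

Draw $U_0$ uniformly on $[0,1]$, and let $\bar\gamma$ be $\hat\gamma$ rounded down to the grid $(U_0+\mathbb{Z})/q$. Select the candidate which maximizes $(\bar\gamma-1/q)/k$.

The probability that a grid point separates $\gamma$ from $\hat\gamma$ is at most $q\E|\hat\gamma-\gamma|$. By (\ref{conc}), with probability tending to one this happens for no candidate. The selection then coincides with the one based on the numbers $\gamma$, which depends only on $U_0$ and on the data of Step 2.

Some scale lies in $[k_n,(1+1/q)k_n]$. By (\ref{good}), the selected candidate therefore satisfies
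\[
\frac{\bar\gamma-1/q}{k}\geq\frac{J'-3/q}{(1+1/q)k_n}>0.
\]
In particular $\gamma>1/q$, so (\ref{oneclt}) applies conditionally on $U_0$ and on the data of Step 2. Together with (\ref{sand}), this proves two facts. First, with probability tending to one,
\begin{equation}
\hat\Sigma\leq\frac{1+1/q}{(1-1/q)^2(J'-3/q)}\,\frac{k_n}{n^2}\,\Gamma^{-1}. \label{final}
\end{equation}
Second, the bounded Lipschitz distance between the distributions of
\begin{equation}
\big(n^2\hat\Sigma/k_n,\ \hat\Sigma^{-1/2}(\hat\theta-\theta)\big)\qquad\text{and}\qquad\big(n^2\hat\Sigma/k_n,\ \Xi\big) \label{joint}
\end{equation}
tends to zero.\smallskip

\noindent\emph{Step 4: conclusion.} The procedure depends on $q$ but not on $(\beta,L)$. Let $q=q(n)$ tend to infinity so slowly that these two facts remain true, uniformly over $\mathcal{G}_{q(n)}$. By Lemma~\ref{rules}, every triple $(\beta,L,J')$ with $0<J'<J$ belongs to $\mathcal{G}_q$ for large $q$. Thus (\ref{joint}) gives i) and (\ref{final}) gives ii).

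By (\ref{joint}), we may replace $\hat\theta_n-\theta$ in iii) and iv) by $\hat\Sigma_n^{1/2}\Xi'$, where $\Xi'$ is an independent copy of $\Xi$. Then iii) follows from ii) and Anderson's inequality, and iv) follows by adding the two conditional covariances.
\end{proof}

\noindent We turn to the lower bounds. Set $h=k_n^{-1/d}$ and $\eps=k_n/n$. The map $b\mapsto b(h\,\cdot)/\eps$ is a bijection from $\B(\beta,L)$ onto $\B_{1/h}$. By Theorem~\ref{thJ}, there is a prior $\pi$ on $\B_{1/h}$ with $I(\pi)\leq Jk_n+1$. Let $\pi_n$ be the corresponding prior on $\B(\beta,L)$.

\begin{proposition}\label{score}
Let $a_0$ and $g$ be centered, and let $\E_t$ be the expectation when $a=a_0+t\sigma_ng$ and $b$ is drawn from $\pi_n$. There are statistics $S_t$ such that, for every bounded statistic $F$,
\begin{equation}
\E_tF-\E_0F=\int_0^t\E_r(FS_r)\,dr. \label{diff}
\end{equation}
Moreover, $\E_tS_t=0$ and $\E_tS_t^2=\int\!\!\int g^2(x,z)\,\nu(dx)\mu_n(dz)$, where the measures $\mu_n$ do not depend on $(a_0,g,t)$ and converge weakly to the Lebesgue measure on $Q$.
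\end{proposition}

\begin{proof}
In the variables $(z/h,y/\eps)$, the intensity is one and the boundary is $f_t=a_t+b$. Here $b$ has distribution $\pi$, $a_t=a_0/\eps+tu$ and $u=(Jk_n)^{-1/2}g$. For fixed $b$, realize the observation $N_t$ as the restriction to $\{y\leq f_t\}$ of a single Poisson process.

As $r$ goes from $0$ to $t$, finitely many points enter or leave $N_r$, almost surely at distinct times. Sum the resulting increments of $F$, apply the Mecke formula, and substitute $y=f_r(x,z)$. This gives
\[
\E_tF-\E_0F=\int_0^t\!\!\int\!\!\int u(x,z)\,\E\Big[F\big(N_r\cup(x,z,f_r(x,z))\big)-F(N_r)\Big]\,\nu(dx)\,dz\,dr.
\]
The term $F(N_r)$ contributes nothing, since $u$ is centered.

Let $\eta$ be the configuration of the points $\xi_i=(Z_i,Y_i-a_r(X_i,Z_i))$ of $N_r$. Given $b$, it has distribution $P_b$. Given $(b,\eta)$, the $X_i$ are independent with distribution $\nu$. For fixed $(r,x)$, we may therefore apply (\ref{repr}) to
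\[
\psi(z,y,\eta)=u(x,z)\,\E\big[F\big(N_r\cup(x,z,y+a_r(x,z))\big)\,\big|\,\eta\big].
\]
Integrating in $x$ and using the Mecke formula again, we obtain (\ref{diff}) with
\[
S_r=\sum_iu(X_i,Z_i)\,\lambda(\xi_i,\eta\setminus\xi_i).
\]
The sum converges absolutely, by (\ref{repr}) with $\psi=1$. Given $\eta$, its terms are independent and centered. This yields the stated moments, with $\mu_n(dz)=J^{-1}\iota(z/h)\,dz$.

The mass of $\mu_n$ is at most $1+1/(Jk_n)$. By Lemma~\ref{hazard}, a subcube of $Q$ of side $r$ has mass at least $h^dJ_{r/h}/J$, which tends to $r^d$. Hence the mass of each cube of a regular partition of $Q$ tends to its volume, which proves the weak convergence.
\end{proof}

\noindent Let $F_t$ be continuously differentiable in $t$, with $F_t$ and $\partial_tF_t$ bounded when $t$ is bounded. Fubini's theorem extends (\ref{diff}) to
\begin{equation}
\E_tF_t-\E_0F_0=\int_0^t\E_r\big(F_rS_r+\partial_rF_r\big)\,dr. \label{prod}
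\end{equation}

\begin{proof}[Proof of Theorem~\ref{thLAN}]
Set $\Delta_n=\Gamma(\theta_n^*-\theta_0)/\sigma_n$, and let $e\in\R^p$ satisfy $e^\top\Gamma e=1$. Apply Proposition~\ref{score} with $a_0=\theta_0^\top\varphi$ and $g=e^\top\varphi$. By (H.2), $\E_tS_t^2\rightarrow1$. Since Theorem~\ref{thCLT} iv) is uniform in $b$, we have $e^\top\Delta_n\tod N(t,1)$ under $\bar P_{n,\theta_0+t\sigma_ne}$. Theorem~\ref{general} of the Appendix gives the expansion in the direction $e$, which is arbitrary.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro}]
In a locally asymptotically normal family with information $\Gamma$, the local minimax risk is asymptotically at least $\E\ell(\Gamma^{-1/2}\Xi)$, and the limit of every regular estimate has $N(0,\Gamma^{-1})$ as a convolution factor (\textsc{van der Vaart} \& \textsc{Wellner}~(1996), Theorems~3.11.5 and~3.11.2). The supremum of the risk over $b$ is at least the risk under the mixture. With Theorem~\ref{thCLT} iii), this proves i). An estimate as in ii) is regular for the mixtures, which proves ii).
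\end{proof}

\section{Applications}\label{secappl}

We now consider additive boundaries $f(x,z)=a(x)+b(z)$, where $E=[0,1]$ and $\nu$ is the Lebesgue measure. With $e_{2j-1}(x)=\sqrt2\cos(2\pi jx)$ and $e_{2j}(x)=\sqrt2\sin(2\pi jx)$, we assume that $a$ belongs to
\[
\mathcal{A}=\Big\{\sum_{j\geq1}a_je_j:\ \sum_{j\geq1}j^{2s}a_j^2\leq A^2\Big\},\qquad\text{where}\quad s>\frac{\beta}{d}+\frac12.
\]
In this section, $(s,A,\beta,L)$ are known, and all bounds are uniform in $a\in\mathcal{A}$ and $b\in\B(\beta,L)$.

\subsection{General kernel estimates}

Fix a rule of value at least $J'\in(J/2,J)$. For a centered function $g$ of $x$, and a pilot $\tilde a$ which depends on $x$ only, we estimate $\langle g,a\rangle$ by
\[
\hat a(g)=\langle g,\tilde a\rangle+\eps\,U(g)/\hat W,\qquad\hat W=\max(W(1),kJ/8).
\]
Let $k\in[k_n,n]$ and $\delta\leq1$, and condition on the pilot. Set $\bar w=\int w$ and $\bar v=\int v$. By Lemma~\ref{mom} iv), $(1-\tau)^2(2\bar w-\bar v)\geq J'-o(1)$. Thus $\bar w\geq J/8$ and $\bar v\geq c$ for large $n$, and
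\begin{equation}
\frac{\eps^2\bar v}{k\bar w^2}\leq\frac{\eps^2}{k(2\bar w-\bar v)}\leq(1+o(1))\frac{k}{J'n_1^2}. \label{noise}
\end{equation}
The ratio $\omega=k\bar w/\hat W$ is bounded. By Lemma~\ref{mom} and Rosenthal's inequality, every $L^r$ norm of $\omega-1$ is $O(\delta+k^{-1/2})$. Lemma~\ref{mom} i) gives
\begin{equation}
\hat a(g)-\langle g,a\rangle=\omega\,\zeta(g)+\eps(\omega-1)\langle g,u\rangle+\frac{\eps\omega}{\bar w}\langle g,\varrho\rangle,\qquad\zeta(g)=\eps\,\frac{U(g)-\E U(g)}{k\bar w}. \label{dec}
\end{equation}
We write $T_n\prec t_n$ if, for every $\kappa>0$, $\PP(|T_n|>n^\kappa t_n)$ decreases faster than any power of $n$. We also fix $\alpha\in(0,1)$. The pilots below use a bounded number of independent subsamples, of total intensity $\alpha n$. The final estimates use the rest of the sample, at the scale $k_n$.

\subsection{Dirichlet kernel estimates}

For even $M$, let $D_M(x,\cdot)=\sum_{j\leq M}e_j(x)e_j$ and $\hat a_M(x)=\hat a(D_M(x,\cdot))$.

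\begin{theorem}\label{thDir}
Assume that $s>\beta/d+1/2$. Let $M_n$ be even, with $M_n\sigma_n^{1/s}\rightarrow\infty$ and $M_n=o(k_n)$. The rule and the pilot can be chosen so that, with $\hat\sigma_n^2=\eps^2V(1)/\hat W^2$,
\[
\frac{\hat a_{M_n}(x)-a(x)}{\hat\sigma_nM_n^{1/2}}\tod N(0,1)\qquad\text{and}\qquad\hat\sigma_n\leq(1+o_P(1))\,\sigma_n,
\]
uniformly in $x\in[0,1]$, $a\in\mathcal{A}$ and $b\in\B(\beta,L)$.
\end{theorem}

\begin{proof}
The kernel $g=D_M(x,\cdot)$ satisfies $\|g\|_2^2=\|g\|_\infty=M$ and $\|g\|_1=O(\log M)$. The truncation error is $|\langle g,a\rangle-a(x)|\leq CM^{1/2-s}$. The uniform norm of a trigonometric polynomial with $M$ terms is at most twice its maximum on a grid of $O(M)$ points. Hence (\ref{dec}), Lemma~\ref{mom} iii) and Rosenthal's inequality give, for $M\leq k$,
\begin{equation}
\|\hat a_M-a\|_\infty\prec\frac kn\Big((M/k)^{1/2}+\delta^2\Big)+M^{1/2-s}. \label{sup}
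\end{equation}

Take an even $M_1\asymp\sigma_n^{-1/s}$. Since $\sigma_n\asymp k_n^{-\beta/d-1/2}$, the condition on $s$ means that $(M_1/k_n)^{1/2}\asymp n^{-2c_0}$ for some $c_0>0$. Also $M_1^{1/2-s}\asymp n^{-2c_0}k_n/n$. Call a pilot \emph{good at scale $k$} if $\|\tilde a-a\|_\infty\leq n^{-c_0}k/n$, which implies $\delta\leq n^{-c_0}$.

The crude estimate $x\mapsto\check a(D_{M_1}(x,\cdot))$ has uniform error $\prec n^{-2c_0}$, so it is good at scale $n$. If the pilot is good at scale $k\geq k_n$, then (\ref{sup}) shows that $\hat a_{M_1}$ has error $\prec n^{-2c_0}k/n$. It is thus good at scale $\max(kn^{-c_0/2},k_n)$. These statements hold outside events whose probability decreases faster than any power of $n$. After a bounded number of updates, we obtain a pilot $\tilde a_1$ with
\begin{equation}
\|\tilde a_1-a\|_\infty\prec n^{-2c_0}k_n/n. \label{pil1}
\end{equation}

Use this pilot in (\ref{dec}), with $k=k_n$ and $g=D_{M_n}(x,\cdot)$. The variance of $\zeta(g)$ is equivalent to $M_n\eps^2\bar v/(k\bar w^2)$, which is of order $M_n\sigma_n^2$. Its Lyapunov ratio is $O((M_n/k_n)^{1/2})$. The last two terms of (\ref{dec}) are $O_P(\eps(\delta+k^{-1/2})\delta\log n)$, hence $o_P(\sigma_nM_n^{1/2})$ by (\ref{pil1}). The truncation error is negligible as well, since $M_n^{-s}=o(\sigma_n)$. Finally, $\hat\sigma_n^2$ is equivalent in probability to the left-hand side of (\ref{noise}). Letting $J'\uparrow J$ and $\alpha\downarrow0$ slowly enough with $n$ gives the result.
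\end{proof}

\subsection{Pinsker estimates}

\begin{theorem}\label{thPin}
Assume that $s>\beta/d+1/2$. Then, the infimum being taken over all estimates,
\[
\inf_{T_n}\ \sup_{a\in\mathcal{A},\ b\in\B(\beta,L)}\E\|T_n-a\|_2^2=(1+o(1))\,\big((2s+1)A^2\big)^{\frac1{2s+1}}\Big(\frac{s\,\sigma_n^2}{s+1}\Big)^{\frac{2s}{2s+1}}.
\]
\end{theorem}

\begin{proof}
Define $M_0$ by $\sigma_n^2\sum_jj^s(M_0^s-j^s)_+=A^2$. Set $c_j=(1-(j/M_0)^s)_+$ and $r_n^2=\sigma_n^2\sum_jc_j$. Riemann sums give
\[
A^2\sim\frac{s\,\sigma_n^2M_0^{2s+1}}{(s+1)(2s+1)},\qquad\sum_jc_j\sim\frac{sM_0}{s+1},
\]
so that $r_n^2$ is equivalent to the announced risk. Since $1-c_j\leq(j/M_0)^s$, we have on $\mathcal{A}$
\begin{equation}
\sum_j(1-c_j)^2a_j^2+\sigma_n^2\sum_jc_j^2\leq M_0^{-2s}A^2+\sigma_n^2\sum_jc_j^2=r_n^2. \label{pins}
\end{equation}

\noindent\emph{Upper bound.} Consider $\hat a^P=\sum_jc_j\hat a(e_j)e_j$ at the scale $k_n$. Every $L^r$ norm of $\zeta(e_j)$ is $O(\sigma_n)$. For a pilot which is good at scale $k_n$, we have $\delta+k_n^{-1/2}=O(n^{-c_0})$. Thus (\ref{dec}), (\ref{pins}) and Bessel's inequality give
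\[
\|\hat a^P-a\|_2\prec r_n+n^{-c_0}\|\tilde a-a\|_2.
\]
Clip $\hat a^P$ to the band $\tilde a_1\pm n^{-c_0}k_n/(4n)$, which contains $a$ by (\ref{pil1}), and subtract the mean. This does not increase the $L^2$ error, and the result is good at scale $k_n$. Starting from $\tilde a_1$ and repeating a bounded number of times, we obtain a good pilot with $\|\tilde a-a\|_2\prec r_n$.

Compute $\hat a^P$ with this pilot from the rest of the sample. Condition on a good pilot with $\|\tilde a-a\|_2\leq n^{c_0/2}r_n$. By (\ref{dec}), the mean square distance between $\hat a^P$ and $\sum_jc_j(a_j+\zeta(e_j))e_j$ is at most
\[
Cn^{-2c_0}\Big(\sigma_n^2\sum_jc_j^2+\|\tilde a-a\|_2^2\Big)=o(r_n^2).
\]
The $\zeta(e_j)$ have mean zero. By Lemma~\ref{mom} i), (\ref{noise}) and (\ref{pins}), the conditional risk of $\hat a^P$ is at most $(1+o(1))(1-\alpha)^{-2}(J/J')\,r_n^2$. After projecting $\hat a^P$ on the ball of radius $A$ of $L^2$, the other pilots contribute $o(r_n^2)$. Let $J'\uparrow J$ and $\alpha\downarrow0$.\smallskip

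\noindent\emph{Lower bound.} Once Proposition~\ref{score} is available, we can follow the method of \textsc{Belitser} \& \textsc{Levit}~(1995). We may assume that $\|T_n\|_2\leq A$. Take a compactly supported $C^1$ density with mean $0$, variance $1$ and Fisher information at most $1+\alpha$. Draw the $a_j$, $j<M_0$, independently from this density, rescaled to have variance
\[
t_j^2=(1-\alpha)\,\sigma_n^2\,c_j/(1-c_j).
\]
Set the other coefficients to zero, and draw $b$ independently from $\pi_n$.

Condition on $(a_i)_{i\neq j}$. Let $\kappa$ be the density of $t=a_j/\sigma_n$, and $T=\langle T_n,e_j\rangle/\sigma_n$. Formula (\ref{prod}) with $g=e_j$ and $F_t=\kappa(t)(T-t)$ gives $\E[(T-t)(S_t+\kappa'(t)/\kappa(t))]=1$. The Cauchy--Schwarz inequality then yields the van Trees bound
\[
\E(\langle T_n,e_j\rangle-a_j)^2\geq\Big(\frac{\mu_n(Q)}{\sigma_n^2}+\frac{1+\alpha}{t_j^2}\Big)^{-1}\geq\frac{1-\alpha}{1+\alpha}\,\sigma_n^2c_j
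\]
for large $n$. The Bayes risk is thus at least $r_n^2(1-\alpha)/(1+\alpha)$.

The sum $\sum_jj^{2s}a_j^2$ has mean $(1-\alpha)A^2$, and its terms are bounded by $C/M_0$. By Hoeffding's inequality, $\PP(a\notin\mathcal{A})\leq e^{-cM_0}$. Since $\|a\|_2$ is bounded under the prior, this event contributes $o(r_n^2)$ to the Bayes risk. Let $\alpha\downarrow0$.
\end{proof}

\noindent The risk in Theorem~\ref{thPin} is of order $n^{-\frac{2\beta+d}{\beta+d}\cdot\frac{2s}{2s+1}}$. This speed improves strictly with $\beta$, so that $a$ cannot be estimated as well as if $b$ were known. Our proofs leave open the range $s\leq\beta/d+1/2$, nonuniform designs in $z$, and intensities which vanish at the boundary. The numerical value of $J$ is also unknown, even for a Lipschitzian nuisance on an interval.

\section{Appendix}

We give a general criterion for local asymptotic normality, which requires no independence. For each $n$, let $(P_{n,t})_{t\in\R}$ be probability measures, with expectations $\E_t$, such that:\medskip

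\noindent(A.1) Formula (\ref{diff}) holds, with $S_t$ jointly measurable.\smallskip

\noindent(A.2) $\limsup_{n\rightarrow\infty}\sup_t\E_tS_t^2\leq1$.\smallskip

\noindent(A.3) There are statistics $T_n$ such that $T_n\tod N(t,1)$ under $P_{n,t}$, for every $t$.

\begin{theorem}\label{general}
Under (A.1)--(A.3), for every $t$ and under $P_{n,0}$,
\[
\log\frac{dP_{n,t}}{dP_{n,0}}=tT_n-\frac{t^2}{2}+o_P(1).
\]
\end{theorem}

\begin{proof}
Let $\kappa$ be a compactly supported $C^1$ density which is positive on $[-|t|,|t|]$. Let $H$ be bounded, with a bounded continuous derivative. Formula (\ref{prod}) with $F_r=\kappa(r)H(T_n-r)$ gives
\[
\int\kappa(r)\,\E_r[H(T_n-r)S_r]\,dr=\int\big(\kappa(r)\,\E_rH'(T_n-r)-\kappa'(r)\,\E_rH(T_n-r)\big)\,dr.
\]
By (A.3), the right-hand side tends to $\E H'(\Xi)=\E[\Xi H(\Xi)]$, where $\Xi$ is $N(0,1)$. With (A.2), this yields
\[
\limsup_{n\rightarrow\infty}\int\kappa(r)\,\E_r\big(S_r-H(T_n-r)\big)^2dr\leq\E(\Xi-H(\Xi))^2.
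\]
The last quantity can be made arbitrarily small with $H$ equal to the identity on any given compact interval. Hence, for every $B>0$,
\[
\int_{-|t|}^{|t|}\E_r\big[\,|S_r-(T_n-r)|\,\ind\{|T_n|\leq B\}\big]\,dr\rightarrow0.
\]
Now set $\Lambda_r=\exp(rT_n-r^2/2)$, and apply (\ref{prod}) to $F_r=F\,\ind\{|T_n|\leq B\}\,\Lambda_t/\Lambda_r$, where $|F|\leq1$. Since $\partial_rF_r=-(T_n-r)F_r$, we obtain
\[
\sup_{|F|\leq1}\Big|\E_t\big[F\,\ind\{|T_n|\leq B\}\big]-\E_0\big[F\,\Lambda_t\,\ind\{|T_n|\leq B\}\big]\Big|\rightarrow0.
\]
Thus $(dP_{n,t}/dP_{n,0}-\Lambda_t)\ind\{|T_n|\leq B\}$ tends to zero in $L^1(P_{n,0})$. The sequence $T_n$ is tight under $P_{n,0}$, and the result follows.
\end{proof}

\section*{References}

\begin{description}
\item Belitser, E. N. and Levit, B. Y. (1995) On minimax filtering over ellipsoids. \emph{Mathematical Methods of Statistics}, \textbf{4}, 259--273.

\item Bickel, P. J. (1982) On adaptive estimation. \emph{The Annals of Statistics}, \textbf{10}, 647--671.

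\item Bickel, P. J. and Klaassen, C. A. J. (1986) Empirical Bayes estimation in functional and structural models, and uniformly adaptive estimation of location. \emph{Advances in Applied Mathematics}, \textbf{7}, 55--69.

\item Chernozhukov, V. and Hong, H. (2004) Likelihood estimation and inference in a class of nonregular econometric models. \emph{Econometrica}, \textbf{72}, 1445--1480.

\item Cox, D. D. (1985) A penalty method for nonparametric estimation of the logarithmic derivative of a density function. \emph{Annals of the Institute of Statistical Mathematics}, \textbf{37}, 271--288.

\item Fan, K. (1953) Minimax theorems. \emph{Proceedings of the National Academy of Sciences}, \textbf{39}, 42--47.

\item Geffroy, J. (1964) Sur un probl\`eme d'estimation g\'eom\'etrique. \emph{Publications de l'Institut de Statistique de l'Universit\'e de Paris}, \textbf{XIII}, 191--200.

\item Girard, S. and Jacob, P. (2003) Projection estimates of point processes boundaries. \emph{Journal of Statistical Planning and Inference}, \textbf{116}, 1--15.

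\item Girard, S. and Menneteau, L. (2005) Central limit theorems for smoothed extreme value estimates of Poisson point processes boundaries. \emph{Journal of Statistical Planning and Inference}, \textbf{135}, 433--460. Posted on arXiv in 2011.

\item Hall, P., Park, B. U. and Stern, S. E. (1998) On polynomial estimators of frontiers and boundaries. \emph{Journal of Multivariate Analysis}, \textbf{66}, 71--98.

\item Hirano, K. and Porter, J. R. (2003) Asymptotic efficiency in parametric structural models with parameter-dependent support. \emph{Econometrica}, \textbf{71}, 1307--1338.

\item Horowitz, J., Klemel\"a, J. and Mammen, E. (2006) Optimal estimation in additive regression models. \emph{Bernoulli}, \textbf{12}, 271--298.

\item Huber, P. J. (1964) Robust estimation of a location parameter. \emph{The Annals of Mathematical Statistics}, \textbf{35}, 73--101.

\item Hyv\"arinen, A. (2005) Estimation of non-normalized statistical models by score matching. \emph{Journal of Machine Learning Research}, \textbf{6}, 695--709.

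\item Ibragimov, I. A. and Has'minskii, R. Z. (1981) \emph{Statistical Estimation: Asymptotic Theory}. Springer, New York.

\item Jirak, M., Meister, A. and Reiss, M. (2014) Adaptive function estimation in nonparametric regression with one-sided errors. \emph{The Annals of Statistics}, \textbf{42}, 1970--2002.

\item Johnson, A. L. and Kuosmanen, T. (2012) One-stage and two-stage DEA estimation of the effects of contextual variables. \emph{European Journal of Operational Research}, \textbf{220}, 559--570.

\item Korostelev, A. P. and Tsybakov, A. B. (1993) \emph{Minimax Theory of Image Reconstruction}. Lecture Notes in Statistics, \textbf{82}, Springer, New York.

\item Last, G. and Molchanov, I. (2022) Poisson hulls. arXiv:2212.02150.

\item Last, G. and Penrose, M. (2017) \emph{Lectures on the Poisson Process}. Cambridge University Press.

\item Meister, A. and Reiss, M. (2013) Asymptotic equivalence for nonparametric regression with non-regular errors. \emph{Probability Theory and Related Fields}, \textbf{155}, 201--229.

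\item Pinsker, M. S. (1980) Optimal filtering of square-integrable signals in Gaussian noise. \emph{Problems of Information Transmission}, \textbf{16}, 120--133.

\item Reiss, M. and Selk, L. (2017) Efficient estimation of functionals in nonparametric boundary models. \emph{Bernoulli}, \textbf{23}, 1022--1055.

\item Robins, J. M., Mark, S. D. and Newey, W. K. (1992) Estimating exposure effects by modelling the expectation of exposure conditional on confounders. \emph{Biometrics}, \textbf{48}, 479--495.

\item Robinson, P. M. (1988) Root-$N$-consistent semiparametric regression. \emph{Econometrica}, \textbf{56}, 931--954.

\item van der Vaart, A. W. and Wellner, J. A. (1996) \emph{Weak Convergence and Empirical Processes}. Springer, New York.
\end{description}

\end{document}
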